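# Constrained Distributional Reinforcement Learning at the Minimax Rate for Any Number of Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional critic describes the whole law of a return, yet the convergence theorem of Wang and Boyle for constrained distributional Reinforcement Learning (RL) controls only means, and only up to a network approximation error. We propose Dyadic Bracketing for Constraints (DyBraC), which controls the return distributions of any number $p$ of costs. The objective and constraints may be means, conditional values at risk, bounded spectral risks or second-order dominance conditions. After $T$ policy updates, the optimality gap and all violations are $\tilde O(1/((1-\gamma)\sqrt T))$, with no approximation term and no Slater condition. Accuracy $\varepsilon$ takes $\tilde O((1-\gamma)^{-3}\varepsilon^{-2})$ transitions per state-action pair, for every $\varepsilon$, and $p$ enters only through $\log p$. Up to logarithms, this is optimal even for unconstrained, risk-neutral RL. We also prove that chance constraints are harder: their optimal cost is larger by a factor $\min\{p,1/(1-\gamma)\}$, again up to logarithms.

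## I. Introduction

An autonomous vehicle must respect many safety limits at once, and a limit that holds on average can still be badly exceeded on individual flights. This makes it natural to combine constrained RL with distributional RL. Wang and Boyle [1] do so in ConsDRED, a disturbance estimator for quadrotor tracking.

Their main result [1, Theorem 2] concerns critics of width $m$ and depth $H$. Each of $T$ policy updates uses $(1-\gamma)^{-3/2}m^{H/2}$ Temporal Difference (TD) steps. The optimality gap and the violation of the mean constraints are bounded by a term of order $1/((1-\gamma)\sqrt T)$ plus a network error of order $m^{-H/4}/(1-\gamma)$. Accuracy $\varepsilon$ therefore takes order $(1-\gamma)^{-11/2}\varepsilon^{-4}$ TD steps. (We take the network error from the proof in [1]. The printed statement has a further factor $1/T$, with which the count is still at least of order $(1-\gamma)^{-7/2}\varepsilon^{-2}$.)

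Two questions remain. Can the guarantee cover the distributions of all the returns? If so, how much more data is needed?

The difficulty is that a good policy may have to remember all $p$ accumulated costs. A union bound over this memory multiplies the sample size by $p$, and learning the whole transition law multiplies it by the number of states. DyBraC avoids both factors with three components:

1. **Dyadic bracketing** certifies a value function at all $N$ steps of an episode using only $O(\log N)$ independent batches.
2. **A multiscale critic** reaches accuracy $2^{-k}$ by tracking about $4^k$ costs. Its correction at that scale has size about $2^{-k}$, which offsets the larger memory.
3. **A policy improvement loop** selects attainable target distributions and then attains them.

The contributions are as follows.

1) *Theorem 2* extends the $1/\sqrt T$ guarantee of [1] from means to risk functionals, removes the approximation term, and attains the optimal sample size.

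2) *Theorem 3* determines the cost of $p$ chance constraints. It shows that the regularity assumed in *Theorem 2* cannot be dropped.

These results concern a new algorithm and are statistical. DyBraC needs samples at every state-action pair, and its dynamic programs can be exponentially large. We make no claim about running time.

**Table I.** Sample bounds, omitting logarithms and the factor for model size or coverage. Chance constraints have probability tolerance $(1-\gamma)\varepsilon$, and $d_0\le|S|$ bounds the number of successors of a state-action pair.

| Method | Constraints | Samples |
|---|---|---|
| Wang and Boyle [1] | $p$ means | $(1-\gamma)^{-11/2}\varepsilon^{-4}$ |
| Vaswani et al. [7] | one mean | $(1-\gamma)^{-3}\varepsilon^{-2}$ |
| Buckley et al. [8] | $p$ means | $p(1-\gamma)^{-3}\varepsilon^{-2}$ |
| Chen et al. [9] | $p$ means, Slater condition | $(1-\gamma)^{-4}\varepsilon^{-2}$ |
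| Lu and Yi [15] | $p$ chance constraints | $d_0(1-\gamma)^{-3}\varepsilon^{-2}$ |
| *Theorem 2* | $p$ risk or dominance constraints | $(1-\gamma)^{-3}\varepsilon^{-2}$ |
| *Theorem 3* | $p$ chance constraints | $\min\{p,\frac1{1-\gamma}\}(1-\gamma)^{-3}\varepsilon^{-2}$ |

## II. Motivation and Related Work

### A. Constraints on Means

The analysis in [1] builds on CRPO [2]. Later work gives faster iteration rates [3], [4] and last-iterate guarantees [5]. The unconstrained minimax sample rate [6] is attained with one constraint in [7], and several constraints are treated in [8], [9].

The closest result to our *Theorem 1* is that of Wang [10] on multi-objective RL. There the number of objectives has a logarithmic cost, and the proof also sums over logarithmically many scales. Our utilities are nonlinear in the returns, so the memory of the policy must be controlled as well.

### B. Constraints on Distributions

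Adding the accumulated cost to the state is a standard way to optimize the Conditional Value at Risk (CVaR) [11]. Statistical bounds for a single return appear in [12], [13], and convergence under spectral risk constraints is studied in [14]. Lu and Yi [15] allow many chance constraints, but estimate each transition law in relative entropy and pay the factor $d_0$.

### C. Techniques

Reference functions and monotone value estimates come from variance-reduced value iteration [16], monotone variance bonuses from [17], and total-variance arguments from [6]. Our reuse of one batch on all dyadic intervals of one length resembles the reuse of hash functions in Nisan's generator [18]. The sparse approximations use Maurey's sampling argument and the contraction inequality, and combining them across scales is a form of chaining [19]. The outer loop is the usual reduction of constrained RL to a repeated game [20].

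## III. Problem Formulation

### A. Dynamic Model and Data

Let $S$ and $A$ be finite state and action sets, $s_0$ the initial state, $P$ the unknown transition law, and $\gamma\in(0,1)$ the discount. The reward $r$ and costs $g^1,\dots,g^p$ are known functions from $S\times A\times S$ to $[0,1]$. Policies may be randomized and history dependent. With $g^0=1-r$, the random returns are
$$Z^i_\pi=\sum_{h\ge0}\gamma^h g^i(s_h,a_h,s_{h+1}),\qquad i=0,\dots,p.$$

*Assumption 1*: The learner receives $n$ independent *tables*. Each contains one draw from $P(\cdot|s,a)$ for every $(s,a)$.

Entries within a table may be dependent. A simulator produces a table with $|S||A|$ calls. If the dynamics are known apart from an observed i.i.d. disturbance, a single disturbance gives a whole table.

### B. Constrained Distributional Markov Decision Process

For random variables in $[0,1/(1-\gamma)]$, define the stop-loss excess
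$$\mathrm{sl}(X,Y)=\sup_{u\ge0}\{\mathbb E(X-u)_+-\mathbb E(Y-u)_+\}.$$
A functional $\mathcal R$ of the law is *$\kappa$-regular* if $\mathcal R(X)-\mathcal R(Y)\le\kappa\,\mathrm{sl}(X,Y)$ for all $X,Y$. Examples are:

- the mean, with $\kappa=1$;
- $\mathrm{CVaR}_\alpha(X)=\min_{u\ge0}\{u+\mathbb E(X-u)_+/\alpha\}$, with $\kappa=1/\alpha$;
- a spectral risk $\int\mathrm{CVaR}_\alpha\,\mu(d\alpha)$, with $\kappa=\int\alpha^{-1}\mu(d\alpha)$;
- $\mathrm{sl}(\cdot,X_0)$ for a benchmark $X_0$, with $\kappa=1$. Requiring it to be zero is second-order dominance, which bounds the CVaR at every level.

We consider
$$\min_\pi\ \mathcal R_0(Z^0_\pi)\quad\text{s.t.}\quad\mathcal R_i(Z^i_\pi)\le b_i,\quad i=1,\dots,p.\tag{1}$$

*Assumption 2*: Each $\mathcal R_i$ is $\kappa_i$-regular, and (1) is feasible.

When all $\mathcal R_i$ are means, (1) is the problem of [1].

### C. Utilities and Their Memory

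Fix $\epsilon=2^{-\bar k}$ and $N=2^d$, with integers $\bar k,d\ge1$, and put $\Delta_k=2^{-k}$. A *utility* is a function of a trajectory with $N$ transitions. It has *memory $Q$* if it is determined by the final state of a time-dependent automaton that has at most $Q$ states and reads the transitions in order.

A family $\mathcal U$ of utilities bounded by $1$ in absolute value is *$\Lambda$-compressible* if, for each $k=1,\dots,\bar k$, there is a class $\mathcal U_k$ such that:

- $\mathcal U_k$ has at most $\exp(\Lambda4^k)$ members, each of memory $\exp(\Lambda4^k)$;
- every $U\in\mathcal U$ has an approximation $U^k\in\mathcal U_k$ with $\|U^k-U\|_\infty\le\Delta_k$.

These approximations are fixed before any data are seen.

For a history $x$ and action $a$, let $Pf(x,a)$ and $\operatorname{Var}f(x,a)$ be the mean and variance of $f$ at the next history. Define
$$\mathsf M_\eta f=\eta^{-1}\log Pe^{\eta f},\qquad\mathsf M_0f=Pf.$$
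We write $\widehat{\mathsf M}_\eta$ when $P$ is replaced by the empirical law of a batch of tables. Both operators commute with adding constants and are nondecreasing in $f$ and $\eta$. Inequalities between functions hold at all histories and actions.

## IV. DyBraC

### A. Dyadic Bracketing

Consider an $N$-step problem with known step reward $c\le0$ and terminal reward $F$. Its optimal value is given by $\Xi_N=F$ and $\Xi_h=\max_a\{c+P\Xi_{h+1}\}$. Suppose a bound $|\Xi|\le B$ is known.

Put $J=2d+4$ and $\theta=1/(32J)$. For integers $|j|\le J$, define
$$\mathcal T_jf=\max_a\{c+\mathsf M_{j\theta}f\}+j\theta/N,$$
and define $\widehat{\mathcal T}_j$ in the same way from $\widehat{\mathsf M}$. Powers denote backups over consecutive time steps.

**Algorithm 1:** $\mathrm{Bracket}^{\pm}(c,F,B,L)$

1. Divide $c$ and $F$ by $2B$, and set $\xi_N=F$.
2. Take batches numbered $0,\dots,d$ and one extra batch, each of $\lceil17NL/\theta^2\rceil$ tables.
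3. For $h=N-1,\dots,0$, let $2^v$ be the largest power of two dividing $h$, with $v=d$ for $h=0$. Using batch $v$, set
$$\xi_h=\widehat{\mathcal T}_{\pm(2v+3)}^{\,2^v}\,\xi_{h+2^v}.$$
4. For the sign $+$, return $2B\xi$. For the sign $-$, return the policy that takes a maximizing action in $\widehat{\mathcal T}_{-1}\xi_{h+1}$, computed on the extra batch.

### B. Multiscale Critic

**Policy Evaluation**: let $\mathcal U$ be $\Lambda$-compressible, let $\delta\in(0,1)$, and put
$$L_k=3\Lambda4^k+\log\frac{8(d+3)(\bar k+1)N|S||A|}{\delta},\qquad\theta_k=\frac{\epsilon}{100\bar k\Delta_k}.$$
Every step below takes fresh tables, and these tables are shared by all $U\in\mathcal U$.

**Algorithm 2:** critic for $U$

Set $W^0=0$. For $k=1,\dots,\bar k$:

1. Put $c=\min\{0,\sum_{j<k}q_j^+-W^{k-1}\}$. Compute
$$\xi^k=\mathrm{Bracket}^+(c,\,U^k-W^{k-1},\,8\Delta_k,\,L_k),\qquad W^k=W^{k-1}+\xi^k.$$
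2. On a batch of $\lceil17NL_k/\theta_k^2\rceil$ tables, compute
$$q_k^\pm=9\Delta_k\Big(\widehat{\mathsf M}_{\pm\theta_k}\frac{\xi^k}{9\Delta_k}\pm\frac{\theta_k}N\Big).$$

Finally, put $c=\min\{0,\sum_{j\le\bar k}q_j^--W^{\bar k}\}$ and return
$$w_U=W^{\bar k}(s_0),\qquad\pi_U=\mathrm{Bracket}^-(c,\,U^{\bar k}-W^{\bar k},\,8\epsilon,\,L_{\bar k}).$$

### C. The Whole Framework

Let $\phi_1,\dots,\phi_I$ be *tests*, that is, functions from trajectories to $[0,1]$. Put $\Phi(\pi)=(\mathbb E_\pi\phi_\ell)_{\ell\le I}$. We apply Algorithm 2 to the utilities $U_\lambda=-\sum_\ell\lambda_\ell\phi_\ell$, where $\lambda$ ranges over probability vectors, and denote its outputs by $w_\lambda$ and $\pi_\lambda$.

**Constraint Estimation**: the attainable test values are estimated by the closed set
$$\mathcal C=\{y\in[0,1]^I:\ \langle\lambda,y\rangle\ge-w_\lambda-3\epsilon\ \text{ for all }\lambda\}.$$

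**Policy Improvement**: choose a target $y\in\mathcal C$, and let $T=\lceil8\epsilon^{-2}\log(4I/\delta)\rceil$. Start from the uniform vector $\lambda_1$. At update $t$, generate one trajectory $\omega_t$ of $\pi_{\lambda_t}$ from $N$ fresh tables, and set
$$\lambda_{t+1,\ell}\propto\lambda_{t,\ell}\exp\big(\sqrt{2\log I/T}\,(\phi_\ell(\omega_t)-y_\ell)\big).$$
The output $\pi_{out}$ draws $t$ uniformly from $\{1,\dots,T\}$, follows $\pi_{\lambda_t}$ for $N$ steps, and acts arbitrarily afterwards.

**Choice of Tests and Target**: for problem (1), take the least $N=2^d\ge2$ with $\gamma^N\le\epsilon$. Let $z^i=(1-\gamma)\sum_{h<N}\gamma^hg^i(s_h,a_h,s_{h+1})$, and use the tests
$$\phi_{i,u}=(z^i-u)_+,\qquad 0\le i\le p,\quad u\in\{0,\epsilon,\dots,1\}.\tag{2}$$
The *profile* of laws $Y^0,\dots,Y^p$ on $[0,1/(1-\gamma)]$ is the vector $y_{i,u}=\mathbb E((1-\gamma)Y^i-u)_+$. Among laws whose profile lies in $\mathcal C$ and which satisfy $\mathcal R_i(Y^i)\le b_i$ for $i\ge1$, minimize $\mathcal R_0(Y^0)$. The profile of a minimizer is the target.

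Regular functionals are continuous in the 1-Wasserstein metric. By compactness, a minimizer exists whenever there are admissible laws. If there are none, output any policy.

## V. Properties of DyBraC

This section first proves the convergence rate and then shows that it is optimal.

### A. Convergence Analysis

We begin by showing that a small change of $\eta$ absorbs the sampling error.

*Lemma 1*: Let $f$ take values in an interval of length $2$, and fix a history and an action.

(i) On $[-\frac14,\frac14]$, the derivative of $\eta\mapsto\mathsf M_\eta f$ lies between $\frac14\operatorname{Var}f$ and $\operatorname{Var}f$.

(ii) Let $\vartheta>0$ and $|\eta|+\vartheta\le\frac14$. For a batch of $n_0\ge17NL/\vartheta^2$ tables independent of $f$, with probability at least $1-2e^{-L}$,
$$\mathsf M_{\eta-\vartheta}f-\vartheta/N\le\widehat{\mathsf M}_\eta f\le\mathsf M_{\eta+\vartheta}f+\vartheta/N.$$

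*Proof*: Let $K(\eta)=\log Pe^{\eta f}$. The derivative in (i) equals $\int_0^1tK''(\eta t)\,dt$. Here $K''$ is the variance of $f$ under a law whose density with respect to $P$ lies in $[e^{-1/2},e^{1/2}]$. It is therefore within a factor $e^{1/2}$ of $\operatorname{Var}f$, which proves (i).

For (ii), put $X=(e^{\eta(f-\mathsf M_\eta f)}-1)/\eta$, read as a limit when $\eta=0$. Then $PX=0$, $|X|\le2e^{1/2}$ and $\operatorname{Var}X\le e\operatorname{Var}f$. The sample mean $\bar X$ satisfies $1+\eta\bar X\ge e^{-1/2}$, so
$$|\widehat{\mathsf M}_\eta f-\mathsf M_\eta f|=|\eta^{-1}\log(1+\eta\bar X)|\le e^{1/2}|\bar X|.$$
By Bernstein's inequality, with the stated probability this is at most
$$4\sqrt{\frac{L\operatorname{Var}f}{n_0}}+\frac{4L}{n_0}\le\frac\vartheta4\operatorname{Var}f+\frac{17L}{\vartheta n_0}.$$
Now apply (i). ∎

*Proposition 1 (Bracketing)*: Suppose $c\le0$ and $|\Xi|\le B$. Suppose also that $c$ and $F$ depend on the history only through the time, the current state and the state of an automaton with $Q$ states. Each of the following holds with probability at least $1-4(d+2)NQ|S||A|e^{-L}$.

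(a) The output $\xi$ of $\mathrm{Bracket}^+$ satisfies $\xi\ge c+P\xi$ and $|\xi-\Xi|\le B/8$.

(b) The policy returned by $\mathrm{Bracket}^-$ has value at least $\Xi_0-B/8$.

*Proof*: After rescaling and adding $\frac12$ to $F$, we may assume $0\le\Xi\le1$. The required accuracy is then $\frac1{16}$.

*Step 1: the exact operators stay close to $\Xi$.* Let $\eta=\pm J\theta=\pm\frac1{32}$ and $\psi(y)=\eta^{-1}\log(1+\eta y)$. Then $\mathsf M_\eta\psi(\Xi)=\psi(P\Xi)$, and $|\psi(y)-y|\le|\eta|$ on $[0,1]$.

If $\eta>0$, then $0\le\psi'\le1$ and $\psi(y)\le y$. Every action satisfies
$$c\le\min\{0,\Xi-P\Xi\}\le\psi(\Xi)-\psi(P\Xi).$$
If $\eta<0$, then $\psi'\ge1$ and $\psi(y)\ge y$. An optimal action has $c=\Xi-P\Xi\le0$, and hence $c\ge\psi(\Xi)-\psi(P\Xi)$.

Compare the iterates with $\psi(\Xi)$ by backward induction. The terminal error is at most $\frac1{32}$, and the constants added by the backups total at most $\frac1{32}$ in absolute value. Thus
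$$\Xi_h-\tfrac1{16}\le\mathcal T_{-J}^{N-h}F\le\mathcal T_J^{N-h}F\le\Xi_h+\tfrac1{16}.\tag{3}$$

*Step 2: empirical backups lie between exact backups.* We treat the batches in the order $v=d,\dots,0$. Let $h$ use batch $v$, and put $j=\pm(2v+3)$ and $f=\xi_{h+2^v}$. We claim that
$$\mathcal T_{j-1}^{2^v}f\le\xi_h\le\mathcal T_{j+1}^{2^v}f.\tag{4}$$

The function $f$ depends only on batches with larger numbers. Condition on those batches and on (4) holding for them. The functions $\mathcal T_{j\pm1}^if$, $0\le i<2^v$, are then fixed. They lie between the two extreme iterates in (3), so *Lemma 1* applies to each. When its conclusion holds at all their arguments, monotonicity and induction on $i$ give
$$\widehat{\mathcal T}_j^{\,i+1}f\le\widehat{\mathcal T}_j\mathcal T_{j+1}^if\le\mathcal T_{j+1}^{i+1}f,$$
and likewise from below. This proves (4).

The intervals $[h,h+2^v)$ served by one batch are disjoint. Each batch therefore needs at most $2NQ|S||A|$ applications of *Lemma 1*. We also apply the lemma to every $\xi_{h+1}$ on the extra batch. A union bound gives the stated probability, and (3) and (4) give $|\xi-\Xi|\le\frac1{16}$.

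*Step 3: a Bellman inequality on every dyadic interval.* Take the sign $+$. We show by downward induction on $v$ that, for every multiple $h<N$ of $2^v$,
$$\xi_h\ge\mathcal T_{2v+2}^{2^v}\,\xi_{h+2^v}.\tag{5}$$
For $v=d$, this follows from (4). Suppose (5) holds on a dyadic interval $[h,h'']$ of length $2^{v+1}$. Its midpoint $h'$ uses batch $v$, so (4) reads
$$\mathcal T_{2v+2}^{2^v}\xi_{h''}\le\xi_{h'}\le\mathcal T_{2v+4}^{2^v}\xi_{h''}.$$
The first inequality is (5) on the right half. The second gives (5) on the left half, because
$$\xi_h\ge\mathcal T_{2v+4}^{2^v}\mathcal T_{2v+4}^{2^v}\xi_{h''}\ge\mathcal T_{2v+2}^{2^v}\xi_{h'}.$$
At $v=0$ we obtain $\xi_h\ge\mathcal T_2\xi_{h+1}\ge\mathcal T_0\xi_{h+1}$, which proves (a).

For the sign $-$, negate the subscripts and reverse the inequalities. With $a$ the returned action, this gives
$$\xi_h\le\mathcal T_{-2}\xi_{h+1}\le\widehat{\mathcal T}_{-1}\xi_{h+1}\le(c+P\xi_{h+1})(\cdot,a).$$
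Telescoping shows that the policy has value at least $\xi_0\ge\Xi_0-\frac1{16}$. ∎

*Proposition 1* reduces a given error by a constant factor. We now apply it at every scale.

*Theorem 1 (Uniform Policy Evaluation)*: Let $\mathcal U$ be $\Lambda$-compressible and put $V_U=\max_\pi\mathbb E_\pi U$. Algorithm 2 uses
$$O\Big(\frac N{\epsilon^2}\,(d^3+\bar k^3)\Big(\Lambda+\log\frac{N|S||A|\bar k}\delta\Big)\Big)\tag{6}$$
tables. With probability at least $1-\delta/2$, simultaneously for all $U\in\mathcal U$,
$$|w_U-V_U|\le3\epsilon,\qquad\mathbb E_{\pi_U}U\ge V_U-4\epsilon.$$

*Proof*: Stage $k$ uses $O(d^3NL_k)$ tables in Step 1 and $O(\bar k^2NL_k4^{-k}/\epsilon^2)$ tables in Step 2. Summing over $k$ and including the final call gives (6).

Everything computed at stage $k$ depends on $U$ only through $(U^1,\dots,U^k)$. It depends on the history only through the time, the current state and the $k$ automaton states. The number of choices of these approximations and automaton states is at most
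$$\exp\Big(2\Lambda\sum_{j\le k}4^j\Big)\le\exp(3\Lambda4^k).$$
At each step we condition on all earlier tables and take a union bound over these choices. By the definition of $L_k$, the applications of *Proposition 1* and *Lemma 1* below fail with total probability at most $\delta/2$.

Fix $U$, and let $V$ be its optimal value function on histories. For a policy $\pi$ started at a history $x$, put
$$R=V(x)-\mathbb E_\pi U=\mathbb E_\pi\sum_h(V-PV).$$
Every summand is nonnegative. We prove by induction that
$$W^k\ge PW^k,\qquad|W^k-V|\le3\Delta_k.\tag{7}$$
For $k\ge1$, we also prove that there is a function $e_k$ such that, for every policy and starting history,
$$0\le\pm(q_k^\pm-P\xi^k)\le e_k,\qquad\mathbb E_\pi\sum_he_k\le\frac{\epsilon+R}{\bar k}.\tag{8}$$
For $k=0$, (7) is immediate.

*Proof of (7).* By the induction hypothesis, the step reward at stage $k$ can be written as
$$c=PW^{k-1}-W^{k-1}+e,\qquad0\le e\le\sum_{j<k}e_j.$$
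By telescoping, the value of $\pi$ from $x$ in this problem is $\mathbb E_\pi[U^k+\sum_he]-W^{k-1}(x)$. Since $\mathbb E_\pi U=V(x)-R$ and $\mathbb E_\pi\sum_he\le\epsilon+R$, the optimal value satisfies
$$V-\Delta_k\le\Xi+W^{k-1}\le V+\Delta_k+\epsilon.$$
Hence $|\Xi|\le3\Delta_{k-1}+2\Delta_k=8\Delta_k$, and *Proposition 1(a)* applies. It gives $|\xi^k-\Xi|\le\Delta_k$ and $\xi^k\ge c+P\xi^k$. These imply (7) and $|\xi^k|\le9\Delta_k$.

*Proof of (8).* Apply *Lemma 1* to $\xi^k/(9\Delta_k)$, with $\vartheta=\theta_k$ and $\eta=\pm\theta_k$. This gives the first part of (8) with
$$e_k=\frac{2\theta_k}{9\Delta_k}\operatorname{Var}\xi^k+\frac{18\Delta_k\theta_k}N.$$
Let $G=V-W^k+3\Delta_k$. By (7), $0\le G\le6\Delta_k$ and $G-PG\le V-PV$. Therefore
$$\operatorname{Var}G\le P(G^2)-G^2+2G(G-PG)\le P(G^2)-G^2+12\Delta_k(V-PV).$$
Summing along $\pi$ yields
$$\mathbb E_\pi\sum_h\operatorname{Var}(W^k-V)\le36\Delta_k^2+12\Delta_kR.$$
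The same bound holds with $k-1$ in place of $k$. Since $\xi^k=(W^k-V)-(W^{k-1}-V)$,
$$\mathbb E_\pi\sum_h\operatorname{Var}\xi^k\le360\Delta_k^2+72\Delta_kR.$$
Thus $\mathbb E_\pi\sum_he_k\le100\theta_k(\Delta_k+R)\le(\epsilon+R)/\bar k$, which completes the induction.

*The final call.* The bound on $w_U$ follows from (7). By (7) and (8), the last step reward is $c=PW^{\bar k}-W^{\bar k}-e$ with $0\le e\le\sum_je_j$. An optimal policy for $U$ has $R=0$, so the optimal value of the last problem satisfies
$$V-2\epsilon\le\Xi+W^{\bar k}\le V+\epsilon.$$
In particular $|\Xi|\le8\epsilon$. *Proposition 1(b)* gives $\mathbb E_{\pi_U}[U^{\bar k}-\sum_he]\ge V_U-3\epsilon$, and hence $\mathbb E_{\pi_U}U\ge V_U-4\epsilon$. ∎

Because *Theorem 1* is uniform in $U$, the target and the weights $\lambda_t$ may depend on the critic's data.

*Proposition 2 (Policy Improvement)*: Suppose $\{U_\lambda\}$ is $\Lambda$-compressible. With probability at least $1-\delta$, the set $\mathcal C$ contains every vector in $[0,1]^I$ that is coordinatewise at least some $\Phi(\pi)$, and the chosen target $y\in\mathcal C$ satisfies
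$$\Phi_\ell(\pi_{out})\le y_\ell+11\epsilon\quad\text{for all }\ell.$$

*Proof*: Condition on the critic's data and assume the conclusion of *Theorem 1*. For every policy,
$$\langle\lambda,\Phi(\pi)\rangle\ge-V_{U_\lambda}\ge-w_\lambda-3\epsilon.$$
This proves the first claim. For $y\in\mathcal C$ and every $\lambda$,
$$\langle\lambda,\Phi(\pi_\lambda)\rangle\le-w_\lambda+7\epsilon\le\langle\lambda,y\rangle+10\epsilon.\tag{9}$$
The regret bound for exponential weights with gains in $[-1,1]$ [21] gives
$$\sum_t(\phi_\ell(\omega_t)-y_\ell)\le\sum_t\langle\lambda_t,\phi(\omega_t)-y\rangle+\sqrt{2T\log I}.$$
Given the past, $\phi(\omega_t)$ has mean $\Phi(\pi_{\lambda_t})$. Apply the Azuma–Hoeffding inequality to the $I$ sums on the left and to the sum on the right. With probability at least $1-\delta/2$, passing to conditional means costs at most $\sqrt{T\log(4I/\delta)/2}$ on each side. Dividing by $T$ and using (9),
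$$\Phi_\ell(\pi_{out})-y_\ell\le10\epsilon+2\sqrt{2\log(4I/\delta)/T}\le11\epsilon.\qquad∎$$

It remains to show that the tests (2) need little memory at each scale.

*Proposition 3 (Compression)*: For the tests (2), the family $\{U_\lambda\}$ is $\Lambda$-compressible with
$$\Lambda=129\log(2|S|^2|A|)\,\log(I+2N/\epsilon).$$

*Proof*: Draw $m_k=\lceil128\cdot4^k\log(2|S|^2|A|)\rceil$ indices $(i_j,u_j)$ independently from $\lambda$, and let $\sigma_j$ be independent uniform signs.

The contraction inequality [19, Theorem 4.12] says that applying 1-Lipschitz maps vanishing at zero to the coordinates at most doubles the expected supremum of an absolute Rademacher sum. The maps $z\mapsto(z-u_j)_+$ are of this kind. Symmetrization and contraction give
$$\mathbb E\Big\|U_\lambda+\frac1{m_k}\sum_j\phi_{i_j,u_j}\Big\|_\infty\le4\,\mathbb E\Big\|\frac1{m_k}\sum_j\sigma_jz^{i_j}\Big\|_\infty.$$
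On any trajectory, $z^i$ is a combination of the values $g^i(s,a,s')$. Its weights are nonnegative, sum to at most one, and do not depend on $i$. The right side is therefore at most
$$4\,\mathbb E\max_{s,a,s'}\Big|\frac1{m_k}\sum_j\sigma_jg^{i_j}(s,a,s')\Big|\le4\sqrt{\frac{2\log(2|S|^2|A|)}{m_k}}\le\frac{\Delta_k}2.$$
So some choice of indices has error at most $\Delta_k/2$.

Round each summand of each selected $z^i$ down to a multiple of $\epsilon/(2N)$. This adds an error of at most $\epsilon/2\le\Delta_k/2$. There are at most $I^{m_k}$ utilities of the resulting form. Each is computed by storing $m_k$ rounded partial sums, so it has memory $(1+2N/\epsilon)^{m_k}$. ∎

*Theorem 2 (Global Convergence Rate)*: Under *Assumptions 1* and *2*, DyBraC makes $T=\lceil8\epsilon^{-2}\log(4I/\delta)\rceil$ policy updates, where $I=(p+1)(1+1/\epsilon)$, and uses
$$n\le\frac{\log((p+2)/\delta)}{(1-\gamma)\epsilon^2}\cdot\mathrm{polylog}\Big(|S||A|,\frac1{1-\gamma},\frac1\epsilon\Big)$$
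tables. With probability at least $1-\delta$, for every feasible policy $\pi^*$ and all $i=1,\dots,p$,
$$\mathcal R_0(Z^0_{\pi_{out}})-\mathcal R_0(Z^0_{\pi^*})\le\frac{13\kappa_0\epsilon}{1-\gamma},\qquad\mathcal R_i(Z^i_{\pi_{out}})-b_i\le\frac{13\kappa_i\epsilon}{1-\gamma}.$$

*Proof*: We have $N=O(\log(1/\epsilon)/(1-\gamma))$, and policy improvement uses $NT$ tables. The bound on $n$ follows from (6) and *Proposition 3*.

Work on the event of *Proposition 2*, and note that $z^i\le(1-\gamma)Z^i\le z^i+\epsilon$. The profile of the return laws of $\pi^*$ is at least $\Phi(\pi^*)$, so it lies in $\mathcal C$. These laws are therefore admissible in the choice of the target. The chosen laws satisfy
$$\mathcal R_0(Y^0)\le\mathcal R_0(Z^0_{\pi^*}),\qquad\mathcal R_i(Y^i)\le b_i\quad(i\ge1).$$

For $u\in[0,1]$, let $u'$ be the least grid point with $u'\ge u$. Then
$$\mathbb E\big((1-\gamma)Z^i_{\pi_{out}}-u\big)_+\le\Phi_{i,u'}(\pi_{out})+2\epsilon\le y_{i,u'}+13\epsilon\le\mathbb E\big((1-\gamma)Y^i-u\big)_++13\epsilon.$$
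Thus $\mathrm{sl}(Z^i_{\pi_{out}},Y^i)\le13\epsilon/(1-\gamma)$ for every $i\ge0$. Regularity gives both bounds. ∎

By *Theorem 2*, the gap and the violations are
$$\tilde O\Big(\frac{\kappa_i}{(1-\gamma)\sqrt T}\Big)=\tilde O\Big(\frac{\kappa_i}{\sqrt{(1-\gamma)^3n}}\Big).$$
In particular, $\tilde O(|S||A|(1-\gamma)^{-3}\varepsilon^{-2})$ simulator calls give errors at most $\kappa_i\varepsilon$, for every $0<\varepsilon\le1/(1-\gamma)$.

### B. Optimality and Chance Constraints

In the lower bounds, all table entries are independent. We first record the standard two-point argument, in the spirit of [6].

*Proposition 4*: Let $\gamma\ge\frac12$ and $0<\varepsilon\le1/(26(1-\gamma))$. A learner that is $\varepsilon$-optimal with probability at least $\frac34$ on every unconstrained problem with a mean objective needs $n=\Omega((1-\gamma)^{-3}\varepsilon^{-2})$.

*Proof*: Let $\nu=\pm1$ be unknown and $\vartheta=13(1-\gamma)\varepsilon\le\frac12$. The first action $a=\pm1$ leads to its own waiting state, which is left with probability $1-\gamma$ at each step. On leaving, the process enters an absorbing state of reward one with probability $(1+\vartheta a\nu)/2$, and otherwise an absorbing state of reward zero. All other rewards are zero.

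The wrong first action loses $\vartheta\gamma^2/(1-\gamma^2)>2\varepsilon$, so an $\varepsilon$-optimal policy identifies $\nu$. A table has four informative entries, each with relative entropy at most $3(1-\gamma)\vartheta^2$ between the two instances. Pinsker's inequality then requires $12n(1-\gamma)\vartheta^2\ge\frac12$. ∎

So *Theorem 2* is optimal up to logarithms for bounded $\kappa_i$.

We next consider maximizing the mean reward subject to feasible chance constraints $\Pr(Z^i_\pi>b_i)\le\beta_i$, $i=1,\dots,p$. These bound individual quantiles, which are not regular. Call a policy *$(\epsilon,\tau)$-accurate* if its mean reward is at least the constrained optimum minus $\epsilon/(1-\gamma)$, and
$$\Pr(Z^i_\pi>b_i+\tau)\le\beta_i+\epsilon\quad\text{for all }i.$$

*Theorem 3*: Let $p\ge1$ and
$$n_*=\frac{\min\{p,1/(1-\gamma)\}}{(1-\gamma)\epsilon^2}.$$

(a) For $\epsilon,\tau\in(0,1)$, an $(\epsilon,\tau)$-accurate policy can be found with probability at least $1-\delta$ from $\tilde O(n_*)$ tables. The dependence on $1/\tau$ is polylogarithmic.

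(b) There are absolute constants $c_1,c_2>0$ with the following property. If $\gamma\ge\frac34$, $p\ge c_1$ and $\epsilon\le c_2$, then a learner that is $(\epsilon,\frac1{100})$-accurate with probability at least $\frac78$ on every instance needs $n\ge c_2n_*/\log(1/\epsilon)$. This holds already with $O(1/(1-\gamma))$ states and actions.

*Proof of (a)*: It suffices to obtain $(12\epsilon,\tau)$-accuracy for $\epsilon=2^{-\bar k}$. Let $\Delta=\min\{\epsilon,(1-\gamma)\tau\}$, and take the least $N=2^d\ge2$ with $\gamma^N\le\Delta/2$. Round the summands of $z^i$ down to multiples of $\Delta/(2N)$. The rounded sums satisfy $\tilde z^i\le(1-\gamma)Z^i\le\tilde z^i+\Delta$.

Use the tests $\phi_0=\tilde z^0$ and $\phi_i=\mathbf 1\{\tilde z^i>(1-\gamma)b_i\}$. One automaton computes all of them, by storing either every rounded sum or the whole trajectory. Its number of states is at most
$$Q=\min\{(1+2N/\Delta)^{p+1},\ (|S||A|)^N\}.$$
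By Hoeffding's inequality and a union bound over the final states, each $-U_\lambda$ is within $2^{-k}$ of an average of $\lceil4^k\log(4Q)\rceil$ tests. Hence we may take $\Lambda=O(\log(4Q)\log(p+2))=\tilde O(\min\{p,N\})$.

Choose the target $y\in\mathcal C$ that minimizes $y_0$ subject to $y_i\le\beta_i$ for $i\ge1$. On the event of *Proposition 2*, $\Phi(\pi^*)$ is admissible for every feasible $\pi^*$, and the output is $(12\epsilon,\tau)$-accurate. The sample size follows from (6).

*Proof of (b)*: The constraints will force the policy to commit to many guesses before it learns which guess counts. Put $N_0=\lfloor1/(1-\gamma)\rfloor$, so that $\gamma^{N_0}\ge\frac14$, and
$$D=\min\{\lfloor p/c_1\rfloor,\lfloor N_0/4\rfloor\},\qquad q=\min\{1,4(1-\gamma)\log(1/\epsilon)\},\qquad\vartheta=1632\epsilon.$$
We choose $c_2$ small enough that $\vartheta\le\frac12$.

*Step 1: cost directions.* For a uniform $\mathbf m\in\{\pm1\}^{2D}$ and any $\mathbf v\ne0$, the Paley–Zygmund inequality and symmetry give $\Pr(\langle\mathbf m,\mathbf v\rangle\ge\|\mathbf v\|_2/2)\ge\frac3{32}$. By the Vapnik–Chervonenkis theorem [22], if $c_1$ is large enough, then with positive probability $p\ge c_1D$ independent draws approximate the measure of every halfspace of $\mathbb R^{2D}$ within $\frac1{32}$. We can therefore fix sign vectors $\mathbf m_1,\dots,\mathbf m_p$ with
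$$\#\{i:\langle\mathbf m_i,\mathbf v\rangle\ge\|\mathbf v\|_2/2\}\ge p/16\quad\text{for all }\mathbf v.\tag{10}$$

*Step 2: the instances.* The unknown parameter is $\nu\in\{\pm1\}^D$. Actions are pairs $(\zeta,k)\in\{-1,0,1\}\times\{0,\dots,N_0\}$. Step $h$ produces a vector $\mathbf x_h$ with coordinates indexed by $\{1,\dots,D\}\times\{\pm1\}$. All entries not specified below are zero. In the commit and claim states, $\zeta=0$ is read as $1$.

- *Commit.* The process first passes through $D$ states. In the $j$-th, the chosen sign is called $\hat\nu_j$, and coordinate $(j,\hat\nu_j)$ of $\mathbf x_{j-1}$ is $\gamma^{N_0-j+1}$.
- *Wait.* Next comes a waiting state. Under one designated action, it stays with probability $1-q$ and moves to the claim state $(j,\sigma)$, $\sigma=\pm1$, with probability $q(1+\vartheta\sigma\nu_j)/(2D)$. All other actions lead to the losing absorbing state.
- *Claim.* At $(j,\sigma)$, coordinate $(j,\zeta)$ is $-\gamma^k$. The process enters the winning track if $\zeta=\sigma$, and the losing track otherwise.
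- *Release.* Each track has $D$ states followed by an absorbing state. In its $l$-th state, coordinate $(l,\zeta)$ is $-\gamma^k$, unless $\zeta=0$.

The reward is one in the winning absorbing state and zero elsewhere. The costs are $g^i=(1+\langle\mathbf m_i,\mathbf x_h\rangle)/2\in[0,1]$. With $\mathbf v=\sum_h\gamma^h\mathbf x_h$ and $b=1/(2(1-\gamma))$, we have
$$Z^i=b+\langle\mathbf m_i,\mathbf v\rangle/2.$$
The constraints are $\Pr(Z^i>b)\le\epsilon$.

Draw the geometric waiting time $G\ge1$ and the pair $(j,\sigma)$ in advance. They are independent of each other and of $\hat\nu$. Call the run *timely* if $2D+G\le N_0$. A run fails to be timely with probability at most $(1-q)^{\lfloor N_0/2\rfloor}\le\epsilon$. Consequently $\rho:=\mathbb E\gamma^{2D+G+1}\ge\frac16$.

*Step 3: a feasible policy.* Commit to $\nu$, claim $\nu_j$, and release coordinate $(l,\nu_l)$ for each $l\ne j$, taking $\zeta=0$ at $l=j$. At time $h\le N_0$, use $k=N_0-h$. On a timely run $\mathbf v=0$, so this policy is feasible. Its mean reward, multiplied by $1-\gamma$, is $\rho(1+\vartheta)/2$.

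*Step 4: accurate policies reveal $\nu$.* Suppose a policy claims $\zeta\ne\hat\nu_j$ on a timely run. Coordinate $(j,\zeta)$ of $\mathbf v$ has no positive contribution, so it is at most $-\gamma^{2N_0}\le-\frac1{16}$. By (10), at least $p/16$ of the returns are then at least $b+\frac1{64}$.

For an accurate policy, each return reaches this level with probability at most $2\epsilon$. A false claim therefore has probability at most $32\epsilon+\epsilon$. Let $f$ be the expected fraction of indices with $\hat\nu_l\ne\nu_l$. The policy's mean reward, multiplied by $1-\gamma$, is at most
$$\rho\big((1+\vartheta)/2-\vartheta f\big)+33\epsilon.$$
Comparison with Step 3 gives $\rho\vartheta f\le34\epsilon$, so $f\le\frac18$.

The vector $\hat\nu$ is a randomized function of the training data alone. Including the learner's failure probability, its expected fraction of errors is at most $\frac14$ for every $\nu$.

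Changing one sign of $\nu$ changes the law of the data by relative entropy at most $3nq\vartheta^2/D$. By Assouad's lemma and Pinsker's inequality [23], the error fraction averaged over $\nu$ is at least
$$\tfrac12\Big(1-\sqrt{3nq\vartheta^2/(2D)}\Big).$$
Hence $n\ge D/(6q\vartheta^2)$, which proves (b). ∎

## VI. Conclusion

DyBraC extends the global convergence guarantee of constrained distributional RL from means to regular risk functionals of any number of returns. It has no approximation floor, and up to logarithms it needs no more data than unconstrained, risk-neutral learning. Chance constraints behave differently, since their cost grows linearly with their number until that number reaches the effective horizon.

We have not determined the optimal dependence on $\kappa_i$. It also remains open whether the same rates can be reached from on-policy data, and for which models the multiscale critic can be trained efficiently with neural networks.
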